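# Sphere Packing and the Smallest Exactness Threshold of Quadratically Regularized Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Between two clouds of $N$ points, quadratically regularized optimal transport solves the unregularized problem once the inverse regularization parameter exceeds a finite threshold. We ask how small this threshold can be. Among all clouds that approximate two given densities on $\mathbb R^d$ and have a unique optimal matching, we determine its smallest asymptotic value on the scale $N^{1+2/d}$. The constant is explicit in terms of the densities and the optimal sphere packing density of $\mathbb R^d$. The result covers twisted costs and requires no regularity of the densities or the transport map. Below the critical value, we find the largest fraction of points that can be matched exactly. For weighted points, we obtain a second sharp asymptotic formula, which also bounds the number of components of the optimal support. Finally, we relate the last slope of the suboptimality in self-transport to the average kissing number of the cloud.

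## 1 Introduction

Let $\mu,\nu$ be probability measures on $\mathbb R^d$, let $\Gamma(\mu,\nu)$ be the set of their couplings, and let $c$ be a cost function. We consider

$$\inf_{\gamma\in\Gamma(\mu,\nu)}\int c\,d\gamma \tag{OT}$$

and, for $\eta>0$,

$$\inf_{\gamma\in\Gamma(\mu,\nu)}\int c\,d\gamma+\frac1\eta\left\|\frac{d\gamma}{d(\mu\otimes\nu)}\right\|^2_{L^2(\mu\otimes\nu)}. \tag{QOT}$$

For finitely supported marginals there is a finite threshold $\eta^*$ such that the solution $\gamma^\eta$ of (QOT) solves (OT) precisely when $\eta\ge\eta^*$ [16]. González-Sanz and Nutz [11] found a formula for $\eta^*$. As an illustration, they showed that $\eta^*=2N^3$ when the points $1/N,2/N,\dots,1$ are transported to themselves with quadratic cost.

Could another placement of the points do better? What happens in higher dimensions, or for two different marginals? We study the smallest threshold over all pairs of $N$-point clouds that approximate given densities $f$ and $g$ and have a unique optimal matching. For $c(x,y)=\|x-y\|^2$ with Brenier map $T$, Theorem 2.1 shows that the smallest possible limit of $\eta^*/N^{1+2/d}$ is

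$$\frac12\Big(\frac{\omega_d}{\Delta_d}\Big)^{2/d}\,\big\|f\cdot(g\circ T)\big\|_\infty^{1/d}.$$

Here $\omega_d$ is the volume of the unit ball and $\Delta_d$ is the optimal sphere packing density. If the clouds are only required to lie in two given sets, the answer depends on those sets only through their volumes (Corollary 3.1). If the points may carry unequal weights, the supremum is replaced by an integral, and the packing problem by one with variable sizes (Theorem 2.3).

The closest earlier result is [11, Corollary 3.2]. For two identical clouds with minimal distance $s$, it gives $\eta^*=2N/s^2$, so that this special case is the classical best-packing problem; see [2], and [1] for its macroscopic density constraint. For two different clouds, the threshold depends on all cycles of reassignments and is not determined by either minimal distance. Friedlander, Kubal, Plan and Scott [9] bound the threshold when the cost vector is Gaussian. We are not aware of earlier work minimizing it over discretizations.

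The exponent $1+2/d$ is suggested by the continuous theory. There, the optimal support has width of order $\eta^{-1/(d+2)}$ for regular marginals [12, 22], and this equals the spacing $N^{-1/d}$ when $\eta=N^{1+2/d}$. The rate of the optimal value was found in [7], and its constant in [10, 3] under regularity assumptions on $T$. That constant comes from a Barenblatt profile and does not describe the discrete regime.

Our lower bounds use Minty's change of variables [18] in the local form of McCann, Pass and Warren [17], a device applied to regularized transport in [5, 7, 22]. It turns exactly matched pairs into a sphere packing. For the upper bounds, we place packings on the graph of $T$, with distances measured in the metric of Kim and McCann [14].

Section 2 states the results for general costs, and Section 3 specializes to the quadratic cost. All proofs are in Section 4.

## 2 Main Results

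Let $\mathcal X,\mathcal Y\subset\mathbb R^d$ be compact sets of positive volume with Lebesgue-null boundaries. We write $|A|$ for volume, and convergence of measures is weak convergence. The cost $c$ is $C^2$ on a neighborhood of $\mathcal X\times\mathcal Y$. We assume that, for all $(x,y)\in\mathcal X\times\mathcal Y$,

- the matrix $M(x,y):=-\frac12\nabla^2_{xy}c(x,y)$ is invertible;
- $\nabla_xc(x,\cdot)$ is injective on $\mathcal Y$, and $\nabla_yc(\cdot,y)$ is injective on $\mathcal X$.

The quadratic cost satisfies both conditions, with $M=\mathrm{Id}$.

Fix probability measures $\mu=f\,dx$ on $\mathcal X$ and $\nu=g\,dy$ on $\mathcal Y$. Then (OT) has a unique solution $\gamma$. Define

$$h(x,y):=\sqrt{\frac{f(x)\,g(y)}{|\det M(x,y)|}}.$$

Let $p_d=2^d\Delta_d/\omega_d$. Equivalently, $p_d$ is the supremum of the number of points per unit volume over periodic subsets of $\mathbb R^d$ with mutual distances at least one.

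A *discretization* is a sequence $(\mu_N,\nu_N)\to(\mu,\nu)$, where $\mu_N$ and $\nu_N$ are uniform on $N$ distinct points of $\mathcal X$ and $\mathcal Y$, respectively. It is *nondegenerate* if (OT) has a unique solution for each $N$. That solution is then a matching, by Birkhoff's theorem.

We write $\gamma_N^\eta$ and $\eta_N^*$ for the corresponding solution of (QOT) and its threshold. A pair $(x,y)$ is *resolved* at $\eta$ if $\gamma_N^\eta$ gives it mass $1/N$, so that neither point is split. The number of resolved pairs is denoted by $r_N(\eta)$.

**Theorem 2.1.**

*(a) Every nondegenerate discretization satisfies*

$$\liminf_{N\to\infty}\frac{\eta_N^*}{N^{1+2/d}}\ \ge\ \tau^*:=2\left(\frac{\|h\|_{L^\infty(\gamma)}}{p_d}\right)^{2/d}\in(0,\infty],$$

*and there is one for which $\eta_N^*/N^{1+2/d}\to\tau^*$.*

*(b) Let $\eta_N/N^{1+2/d}\to\tau\in(0,\infty)$. Every discretization satisfies*

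$$\limsup_{N\to\infty}\frac{r_N(\eta_N)}N\ \le\ \int\min\Big\{1,\frac{p_d(\tau/2)^{d/2}}{h}\Big\}\,d\gamma,$$

*and there is a nondegenerate one for which $r_N(\eta_N)/N$ converges to the right-hand side.*

**Remark 2.2.** For the quadratic cost, the optimal matching is unique for Lebesgue-almost every pair of clouds. Without uniqueness, the threshold can even vanish: for clouds on two orthogonal lines, all couplings have the same cost. The optimal discretizations are built from $\gamma$, so they establish sharpness but do not give an algorithm for finding $\gamma$.

Next, we allow weights. Call a family of points $u_i\in\mathbb R^d$ with marks $a_i>0$ *admissible* if

$$\|u_i-u_j\|^2\ge a_i+a_j\qquad\text{for all }i\ne j.$$

For a periodic admissible family with finitely many points per period, let $n>0$ be the number of points per unit volume and $m$ the sum of $1/a_i$ per unit volume. Set

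$$k_d:=\inf\ m\,n^{-1-2/d},$$

where the infimum is over all such families.

We view the support of a discrete coupling as the edge set of a bipartite graph, and refer to the connected components of this graph. For example, a *weighted matching* $\sum_{i=1}^Nw_i\delta_{(x_i,y_i)}$, with distinct $x_i$, distinct $y_i$ and $w_i>0$, has $N$ components.

**Theorem 2.3.** *Let $\mu_N\to\mu$ and $\nu_N\to\nu$ be arbitrary finitely supported probability measures on $\mathcal X$ and $\mathcal Y$. If the support of $\gamma_N^{\eta_N}$ has at least $N$ components, then*

$$\liminf_{N\to\infty}\frac{\eta_N}{N^{1+2/d}}\ \ge\ \tau^{\rm w}:=k_d\left(\int h^{-2/(d+2)}\,d\gamma\right)^{-1-2/d}\in(0,\infty).$$

*Conversely, there are such marginals for which the unique solution of (OT) is a weighted matching of $N$ pairs and $\eta_N^*/N^{1+2/d}\to\tau^{\rm w}$.*

The new constant is close to the one for equal weights.

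**Proposition 2.4.** *We have*

$$\frac d{d+2}\cdot2p_d^{-2/d}\ \le\ k_d\ \le\ 2p_d^{-2/d}.$$

*The upper bound is an equality for $d\le2$; that is, $k_1=2$ and $k_2=\sqrt3$.*

**Remark 2.5.** With weights, the order $N^{1+2/d}$ is attainable even if $h$ is unbounded. For the quadratic cost, the integral in Theorem 2.3 is the one appearing in the expansion of the continuous optimal value [10, 3]. Moreover, the dimension of the set of dual potentials is at most the number of components [19, Theorem 3.5]. An $N$-dimensional set of potentials therefore requires $\eta_N\ge(\tau^{\rm w}-o(1))N^{1+2/d}$.

## 3 Application to the Quadratic Cost

In this section, $c(x,y)=\|x-y\|^2$. We first drop the requirement that the clouds approximate given marginals. Let $\underline\eta_N$ be the infimum of $\eta^*$ over all pairs of uniform $N$-point clouds in $\mathcal X$ and $\mathcal Y$ with a unique optimal matching.

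**Corollary 3.1.** *We have*

$$\lim_{N\to\infty}\frac{\underline\eta_N}{N^{1+2/d}}=\frac{2p_d^{-2/d}}{(|\mathcal X|\,|\mathcal Y|)^{1/d}}.$$

*Along any sequence of such clouds attaining this limit, the empirical measures converge to the uniform distributions on $\mathcal X$ and $\mathcal Y$.*

The known solutions of the sphere packing problem [8, 13, 20, 6] give the following values.

| $d$ | 1 | 2 | 3 | 8 | 24 |
|---|---|---|---|---|---|
| $2p_d^{-2/d}$ | $2$ | $\sqrt3$ | $2^{2/3}$ | $1$ | $1/2$ |

In every dimension, the elementary bounds $2^{-d}\le\Delta_d\le1$ determine this constant within a factor of four.

**Example 3.2.** Let $\mathcal X=\mathcal Y$ be convex, and let $s_N$ be the largest minimal distance of $N\ge2$ points in $\mathcal X$. By Lemma 4.2(b) below, distinct matched pairs satisfy

$$\frac{2N}{\eta^*}\le\langle x_i-x_j,y_i-y_j\rangle\le\Big\|\frac{x_i+y_i}2-\frac{x_j+y_j}2\Big\|^2.$$

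The midpoints lie in $\mathcal X$, so $\eta^*\ge2N/s_N^2$. Two copies of a best packing give equality, and hence $\underline\eta_N=2N/s_N^2$. In particular, the value $2N^3$ of [11, Example 3.2] is the exact minimum on $[1/N,1]$.

The second quantity studied in [11] is the suboptimality $\mathcal E(\eta)=\int c\,d\gamma^\eta-\min\text{(OT)}$ just before the threshold. For identical clouds, its slope is governed by the contacts of the packing.

**Proposition 3.3.** *Let both marginals be uniform on the same $N\ge2$ points, with minimal distance $s$. Let $\kappa_i$ be the number of points at distance $s$ from the $i$th point, and let $\bar\kappa$ be the average of the $\kappa_i$. Then*

$$\frac{s^4}{2N^2}\,\frac{(\sum_i\kappa_i)^2}{\sum_i\kappa_i(\kappa_i+1)}\ \le\ \lim_{\eta\uparrow\eta^*}\frac{\mathcal E(\eta)}{\eta^*-\eta}\ \le\ \frac{s^4}{2N}\,\frac{\bar\kappa}{\bar\kappa+1}.$$

The bounds coincide when all $\kappa_i$ are equal. For the points $i/N$, both are asymptotic to $1/(3N^5)$. This identifies the slope that [11] bounds by $(N-1)/N^6$ and studies numerically.

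## 4 Proofs

**Proof of Proposition 2.4.** Equal marks $a_i=1/2$ give $m=2n$, with $n$ arbitrarily close to $p_d$. This proves the upper bound.

In any periodic admissible family, the points with $1/a_i\le t$ are $\sqrt{2/t}$-separated. Their density is therefore at most $p_d(t/2)^{d/2}$. Hence

$$m\ge\int_0^\infty\big(n-p_d(t/2)^{d/2}\big)_+\,dt=\frac d{d+2}\cdot 2p_d^{-2/d}\,n^{1+2/d}.$$

For the last claim, observe that the balls with centers $u_i$ and radii $\sqrt{a_i/2}$ have disjoint interiors. Suppose that a period has volume $V$ and contains $J$ points. If $d=1$, then $\sum_i\sqrt{2a_i}\le V$, and Jensen's inequality gives $\sum_i1/a_i\ge2J^3/V^2$. Thus $m\ge2n^3$.

For $d=2$, we use the polygon method of Fejes Tóth [8]. Each cell in the power diagram of the discs is a convex polygon containing its own disc. If the $i$th cell has $e_i$ sides, its area $V_i$ is at least $\frac{a_i}2F(e_i)^2$, where $F(e)=\sqrt{e\tan(\pi/e)}$. By Euler's formula on the torus, the average of the $e_i$ is at most six. The power series of $\log(\tan t/t)$ has nonnegative coefficients, so $F$ is convex and decreasing on $(2,\infty)$. Consequently,

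$$V\sum_i\frac1{a_i}\ge\Big(\sum_i\sqrt{V_i/a_i}\Big)^2\ge\frac12J^2F(6)^2=\sqrt3\,J^2,$$

which says that $m\ge\sqrt3\,n^2$. ∎

The theorems require four lemmas. Fix continuous, mutually $c$-conjugate Kantorovich potentials $\varphi,\psi$ for $(\mu,\nu)$ on $\mathcal X,\mathcal Y$ [21, Theorem 5.10]. Set

$$D(x,y):=c(x,y)-\varphi(x)-\psi(y)\ge0,\qquad S:=\{D=0\}.$$

The compact set $S$ projects onto $\mathcal X$ and carries every optimal coupling. We write $\|x\|_G^2=\langle x,Gx\rangle$, and $B$ denotes the closed unit ball. The first lemma collects standard facts in the form needed here; compare [17, 21].

**Lemma 4.1.** *There are a Borel set $\Omega\subset\mathcal X$ with $\mu(\Omega)=1$ and a continuous injection $T:\Omega\to\mathcal Y$ such that the following hold for $x_0\in\Omega$ and $y_0=T(x_0)$.*

*(a) For $(x,y)\in S$, we have $x=x_0$ if and only if $y=y_0$.*

*(b) There is a positive definite matrix $G=G(x_0)$ such that, as $x\to x_0$,*

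$$D(x,y_0)=\|x-x_0\|_G^2+o(\|x-x_0\|^2),$$

$$M(x_0,y_0)(y-y_0)=G(x-x_0)+o(\|x-x_0\|)\quad\text{for }(x,y)\in S.$$

*(c) The point $x_0$ is a Lebesgue point of $f$, and $f(x_0)=h(x_0,y_0)\sqrt{\det G}\in(0,\infty)$.*

*In particular, $\gamma=(\mathrm{id},T)_\#\mu$ is the only measure on $S$ with first marginal $\mu$.*

*Proof.* The potentials are locally semiconcave in the interiors of $\mathcal X$ and $\mathcal Y$. By Alexandrov's theorem [21, Theorem 14.25], $\varphi$ has a second-order expansion at almost every $x_0$, and all its supergradients at $x$ equal

$$\nabla\varphi(x_0)+\nabla^2\varphi(x_0)(x-x_0)+o(\|x-x_0\|).$$

If $(x,y)\in S$ and $x$ is interior, then $\nabla_xc(x,y)$ is such a supergradient. By injectivity, $x_0$ has a unique partner $y_0=T(x_0)$ in $S$. Thus $T_\#\mu=\nu$.

After removing a $\mu$-null set, $y_0$ is an interior point where $\psi$ is differentiable, and $x_0,y_0$ are Lebesgue points of $f,g$ with positive finite values. The second injectivity assumption now gives (a). By compactness, $x\to x_0$ and $y\to y_0$ are equivalent along $S$. In particular, $T$ is continuous on $\Omega$.

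Put $G=\frac12\big(\nabla^2_{xx}c(x_0,y_0)-\nabla^2\varphi(x_0)\big)$. The first expansion in (b) follows and shows that $G$ is positive semidefinite. Expanding the supergradient $\nabla_xc(x,y)$ gives the second one with error $o(\|x-x_0\|+\|y-y_0\|)$. As $M$ is invertible, this error is $o(\|x-x_0\|)$.

Let $A=M(x_0,y_0)^{-1}G$ and $\varepsilon>0$. For small $r$ and $(x,y)\in S$, the inclusion $x\in x_0+rB$ implies $y\in y_0+r(AB+\varepsilon B)$. Comparing masses and letting $r\to0$ and then $\varepsilon\to0$ gives $f(x_0)\le g(y_0)|\det A|$. Hence $G$ is invertible. Now $y\in y_0+rAB$ implies $x\in x_0+(1+\varepsilon)rB$ for small $r$, which gives the reverse inequality. This proves (c). ∎

We abbreviate $h(x,T(x))$ by $h(x)$. For $z=(x,y)$ and $z'=(x',y')$, define

$$\Lambda(z,z'):=\tfrac12\big[c(x,y')+c(x',y)-c(x,y)-c(x',y')\big].$$

**Lemma 4.2.** *Consider finitely supported marginals.*

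*(a) A coupling with density $\rho$ relative to the product measure solves (QOT) if and only if there are functions $\alpha,\beta$ such that $\alpha(x)+\beta(y)\le c(x,y)+2\rho(x,y)/\eta$, with equality where $\rho>0$.*

*(b) In that case, support points $z,z'$ in different components satisfy $\Lambda(z,z')\ge(\rho(z)+\rho(z'))/\eta$.*

*(c) If $(\mu_N,\nu_N)\to(\mu,\nu)$ and $\eta_N\to\infty$, then $\gamma_N^{\eta_N}\to\gamma$.*

*Proof.* Part (a) is the Karush–Kuhn–Tucker condition. For (b), note that $\rho(x,y')=\rho(x',y)=0$. Add the inequalities at these two points and subtract the equalities at $z,z'$.

For (c), we use the block approximation of [4]. Partition $\mathcal X$ and $\mathcal Y$ into at most $J$ Borel sets each, so that $c$ oscillates by at most $\varepsilon$ on every product $A\times A'$ of cells. Let $\tilde\gamma$ solve (OT) for $(\mu_N,\nu_N)$. The coupling with density $\tilde\gamma(A\times A')/(\mu_N(A)\nu_N(A'))$ on $A\times A'$ is $\varepsilon$-optimal, and its squared norm is at most $\sum_{A,A'}\tilde\gamma(A\times A')/\mu_N(A)\le J$. Thus $\gamma_N^{\eta_N}$ is $(\varepsilon+J/\eta_N)$-optimal. The optimal values converge [21, Theorem 5.20], so every limit point is optimal and equals $\gamma$. ∎

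This lemma also gives a sufficient condition for exactness. Suppose that a finite set $P\subset\Omega$ with marks $a_x>0$ satisfies

$$D(x',T(x))\ge a_x+a_{x'}\qquad\text{for all distinct }x,x'\in P. \tag{1}$$

Put $\eta=\sum_x1/a_x$ and $w_x=1/(\eta a_x)$. The matching $\sum_xw_x\delta_{(x,T(x))}$ is the unique solution of (OT) for its marginals, since $D$ vanishes on its pairs and is positive on all others. It also solves (QOT): take $\alpha(x)=\varphi(x)+a_x$ and $\beta(T(x))=\psi(T(x))+a_x$. Therefore

$$\eta^*\le\sum_{x\in P}1/a_x. \tag{2}$$

The next lemma is the packing bound. Define

$$R_1(a)=\mathbf 1_{\{a\ge1/2\}},\quad q_1=p_d,\qquad R_2(a)=(1-1/a)_+,\quad q_2=\max_{n>0}\big(n-k_dn^{1+2/d}\big).$$

**Lemma 4.3.** *Let $(R,q)$ be $(R_1,q_1)$ or $(R_2,q_2)$, and let $0<t_N\to0$. For each $N$, let $(z_i,a_i)$ be a finite, possibly random, family in $(\mathcal X\times\mathcal Y)\times(0,\infty)$ with $\Lambda(z_i,z_j)\ge a_i+a_j$ for $i\ne j$. Set*

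$$\sigma_N:=t_N^d\;\mathbb E\sum_iR(a_i/t_N^2)\,\delta_{z_i}.$$

*Then $\limsup_N\sigma_N(\mathcal X\times\mathcal Y)\le C$, where $C$ depends only on $c,\mathcal X,\mathcal Y$. For every limit point $\sigma$, the part of $\sigma$ that is absolutely continuous with respect to $\gamma$ has density at most $q/h$.*

*Proof. Step 1.* Uniformly over finite admissible families in a cube of side $L$, we have

$$\sum_iR(a_i)\le(q+o(1))L^d\qquad\text{as }L\to\infty. \tag{3}$$

Indeed, fix $A>1$, discard the points with $R(a_i)=0$, and replace each remaining mark by $\min\{a_i,A\}$. This retains at least a fraction $1-1/A$ of the sum. Repeating the family with period $L+\sqrt{2A}$ gives a periodic admissible family. Its sum per unit volume is $n\le p_d$ for $R_1$, and $n-m\le q_2$ for $R_2$. Thus $(1-1/A)\sum_iR(a_i)\le q(L+\sqrt{2A})^d$, and the choice $A=L$ gives (3).

*Step 2.* Fix $z_0\in\mathcal X\times\mathcal Y$, a positive definite matrix $G$, and $\varepsilon\in(0,1)$. Define

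$$u_G(x,y):=\tfrac12\big(G^{1/2}x+G^{-1/2}M(z_0)y\big).$$

Let $z,z'$ belong to a product $U$ of small open balls around $z_0$. Then $\Lambda(z,z')$ is an average of $\langle x-x',M(\cdot)(y-y')\rangle$ over points of $U$. Write $\xi=G^{1/2}(x-x')$ and $\zeta=G^{-1/2}M(z_0)(y-y')$. If $U$ is small enough, continuity of $M$ gives

$$\begin{aligned}\Lambda(z,z')&\le\langle\xi,\zeta\rangle+\frac\varepsilon2\big(\|\xi\|^2+\|\zeta\|^2\big)\\&=(1+\varepsilon)\Big\|\frac{\xi+\zeta}2\Big\|^2-(1-\varepsilon)\Big\|\frac{\xi-\zeta}2\Big\|^2\le(1+\varepsilon)\|u_G(z)-u_G(z')\|^2.\end{aligned}$$

Hence the points $\sqrt{1+\varepsilon}\,u_G(z_i)/t_N$ with $z_i\in U$, marked by $a_i/t_N^2$, are admissible. By (3), every open cube $Q\subset\mathbb R^d$ satisfies

$$\limsup_N\sigma_N\big(U\cap u_G^{-1}(Q)\big)\le q(1+\varepsilon)^{d/2}|Q|.$$

A finite cover of $\mathcal X\times\mathcal Y$ by such sets $U$, with $G=\mathrm{Id}$ and $\varepsilon=1/2$, yields the mass bound. Passing to the limit on these open sets and covering $u_G(E)$ by cubes also gives

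$$\sigma(E)\le q(1+\varepsilon)^{d/2}\,|u_G(E)|\qquad\text{for compact }E\subset U. \tag{4}$$

*Step 3.* Take $z_0=(x_0,T(x_0))$ with $x_0\in\Omega$, and take $G=G(x_0)$. Let $S_r=\{(x,y)\in S:\|x-x_0\|\le r\}$. By Lemma 4.1, $S_r\subset U$ for small $r$, and on $S_r$ we have

$$u_G(x,y)=u_G(z_0)+G^{1/2}(x-x_0)+o(r).$$

As $\varepsilon$ is arbitrary, (4) implies $\limsup_{r\to0}\sigma(S_r)/|rB|\le q\sqrt{\det G(x_0)}$.

Write the absolutely continuous part of $\sigma$ as $b(x)\,d\gamma$. Its mass on $S_r$ is $\int_{x_0+rB}bf\,dx$. Lebesgue differentiation gives $bf\le q\sqrt{\det G}$ $\mu$-almost everywhere, and so $b\le q/h$ by Lemma 4.1(c). ∎

The last lemma transfers Euclidean packings to the graph of $T$.

**Lemma 4.4.** *Let $\varepsilon\in(0,1)$ and let $F\subset\Omega$ be finite. There are disjoint compact sets $K_1,\dots,K_J\subset\Omega\setminus F$ whose union $K$ satisfies $\mu(K)>1-\varepsilon$, constants $h_j$, and measures $v_j$ on $K_j$, such that*

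$$(1-\varepsilon)h\le h_j\le h,\qquad(1-\varepsilon)h^{-1}\mu\le v_j\le h^{-1}\mu\qquad\text{on }K_j,$$

*and the following holds. Given a periodic admissible family with densities $n,m$, and numbers $\ell_1,\dots,\ell_J>0$, there are finite marked sets $P_N\subset K$ that satisfy (1) for large $N$, with*

$$\frac1N\sum_{x\in P_N}\delta_x\to n\sum_j\ell_j^{-d}v_j,\qquad\frac1{N^{1+2/d}}\sum_{x\in P_N}\frac{\delta_x}{a_x}\to m\sum_j\ell_j^{-d-2}v_j. \tag{5}$$

*The marks in $K_j$ are marks of the given family multiplied by $\ell_j^2N^{-2/d}$.*

*Proof.* For a rational positive definite matrix $H$ and rational numbers $h',r>0$, consider the set of $x\in\Omega$ such that

$$(1-\varepsilon)h(x)\le h'\le h(x),\qquad(1-\varepsilon)^2\det G(x)\le\det H\le\det G(x),$$

and $D(x',T(x))\ge\|x'-x\|_H^2$ for all $x'\in\mathcal X$ with $\|x'-x\|<r$. These countably many Borel sets cover $\Omega$, by Lemma 4.1(b) with $H$ slightly below $G(x)$.

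Cut each set into pieces of diameter less than its $r$, and make the pieces disjoint. Inner regularity provides compact subsets $K_j$ of finitely many pieces that avoid $F$ and have total mass above $1-\varepsilon$. Denote their parameters by $H_j,h_j$, and put $v_j=\sqrt{\det H_j}\,\mathbf 1_{K_j}\,dx$. The stated bounds follow from Lemma 4.1(c).

Map the periodic family by

$$u\mapsto\ell_jN^{-1/d}H_j^{-1/2}(u+b),$$

rescale the marks as stated, and keep the points that land in $K_j$. Then (1) holds within $K_j$. Between different sets $K_j$, the function $D(x',T(x))$ has a positive minimum, by Lemma 4.1(a) and compactness. Since the marks tend to zero uniformly, (1) holds on the union for large $N$.

Averaged over $b$ in a period cell, the number of points in $K_j$ is $Nn\ell_j^{-d}v_j(K_j)$. For each $j$ and $N$, choose $b$ giving at least this number. The periodic family is a finite union of lattice cosets. For each coset, any limit of the normalized counting measures of the retained points is supported on the closed set $K_j$ and is bounded by that coset's share of $n\ell_j^{-d}v_j$. Our choice of $b$ forces equality for every coset. Marks are constant on cosets, so both limits in (5) follow. ∎

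We shall use two further observations. First, if $N^{-1}\sum_{x\in P_N}\delta_x\to\lambda$, with $\lambda$ absolutely continuous, then every measure $\lambda'\le\lambda$ is the corresponding limit for suitable subsets of $P_N$. To obtain this *thinning*, keep a fraction $\lambda'(Q)/\lambda(Q)$ of the points in each cube $Q$ of a slowly refined grid.

Second, all our constructions have $\mu_N$ supported in $\Omega$ and $\nu_N=T_\#\mu_N$. By Lemma 4.1, their optimal couplings are unique and lie on $S$. Consequently, $\mu_N\to\mu$ implies $\nu_N\to\nu$.

**Proof of Theorem 2.1.** *Step 1: the bounds.* Let $\lambda_N$ be the restriction of $\gamma_N^{\eta_N}$ to the resolved pairs. Each such pair is a component on which $\rho=N$. By Lemma 4.2(b), we may apply Lemma 4.3 with $R_1$, $a_i=N/\eta_N$ and $t_N^2=2N/\eta_N$. Here $\sigma_N=Nt_N^d\lambda_N$ and $Nt_N^d\to(2/\tau)^{d/2}$.

Every limit point $\lambda$ of $\lambda_N$ satisfies $\lambda\le\gamma$ by Lemma 4.2(c). It also satisfies $d\lambda/d\gamma\le p_d(\tau/2)^{d/2}/h$ by Lemma 4.3. This proves the bound in (b), and the argument applies along any subsequence.

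If a nondegenerate discretization has $\eta_N^*\le\tau N^{1+2/d}$ along a subsequence, then $r_N(\tau N^{1+2/d})=N$ along it. Thus $h\le p_d(\tau/2)^{d/2}$ $\gamma$-almost everywhere, which means $\tau\ge\tau^*$.

*Step 2: sharpness in (a).* If $\tau^*=\infty$, any discretization on the graph of $T$ works. Otherwise, fix $\tau>\tau^*$. Choose a periodic family with all marks $1/2$ and density $n$ such that $\theta:=n(\tau/2)^{d/2}>\|h\|_\infty$. Apply Lemma 4.4 with $\ell_j^2=2/\tau$, so that all marks become $N^{-2/d}/\tau$. For small $\varepsilon$, the first limit in (5) satisfies

$$\theta\sum_jv_j\ \ge\ (1+\varepsilon)\,\frac{\mu|_K}{\mu(K)}.$$

We can therefore thin $P_N$ to exactly $N$ points whose empirical measures converge to $\mu|_K/\mu(K)$. By (2), $\eta_N^*\le\tau N^{1+2/d}$ for large $N$. A diagonal argument with $\varepsilon\to0$ and $\tau\downarrow\tau^*$ completes (a).

*Step 3: sharpness in (b).* We pack as many points as possible and put the surplus into small clusters. Fix $0<\tau'<\tau$ and a periodic family with marks $1/2$ and density $n$. Set

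$$\theta=n(\tau'/2)^{d/2},\qquad\mu'=\min\{1,\theta/h\}\,\mu,\qquad a=N/\eta_N.$$

Choose a probability measure $\lambda$ on a finite set $F$ of non-isolated points of $\Omega$ such that $\mu'+(1-\mu'(\mathcal X))\lambda$ is as close to $\mu$ as desired.

Apply Lemma 4.4 with this $F$ and $\ell_j^2=2/\tau'$. The marks exceed $a$ for large $N$. Thin $P_N$ so that its limit is $\mu''=(1-\varepsilon)\mu'|_K$. Complete it to $N$ distinct points of $\Omega$ by adding one cluster near each point of $F$, in proportions converging to $\lambda$. Let the clusters shrink to their centers so fast that $D(x',T(x))\le a$ within each cluster. Then $\mu_N\to\mu''+(1-\mu''(\mathcal X))\lambda$.

We claim that all pairs $(x,T(x))$ with $x\in P_N$ are resolved for large $N$. We may replace $c$ by $D$ in Lemma 4.2(a). Write $D_{ij}=D(x_i,T(x_j))$, and represent couplings by doubly stochastic matrices $\pi$, so that $2\rho/\eta_N=2a\pi$.

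On each cluster, let $\pi$ minimize $\sum D_{ij}\pi_{ij}+a\sum\pi_{ij}^2$. Its multipliers satisfy

$$\alpha_i+\beta_j\le D_{ij}+2a\pi_{ij}\le3a,$$

with equality on the left where $\pi_{ij}>0$. Normalize them by $\max_i\alpha_i=0$, which gives $\beta_j\le3a$. On $P_N$, take $\pi=\mathrm{Id}$ and $\alpha_i=\beta_i=a$. The optimality conditions now hold within each cluster and, by (1), within $P_N$. Between different blocks, $\alpha_i+\beta_j\le4a\to0$, whereas $D_{ij}$ stays bounded away from zero. The block-diagonal matrix therefore solves (QOT), proving the claim.

It follows that $\liminf_N r_N(\eta_N)/N\ge\mu''(\mathcal X)$. We conclude by a diagonal argument in which $\tau'\uparrow\tau$, $n\to p_d$, $\varepsilon\to0$, and the error in the choice of $\lambda$ tends to zero. ∎

**Proof of Theorem 2.3.** By the Cauchy–Schwarz inequality,

$$\int\frac{d\gamma}{\sqrt{f(x)g(y)}}\le\Big(\int\frac{d\mu}f\int\frac{d\nu}g\Big)^{1/2}\le\sqrt{|\mathcal X|\,|\mathcal Y|}. \tag{6}$$

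This is a form of the volume bound in [15]. Since $M$ is bounded, it follows that $I:=\int h^{-2/(d+2)}d\gamma\in(0,\infty)$.

*Step 1: one point from each component.* Write $\gamma_N=\gamma_N^{\eta_N}$, with density $\rho$, and take $N$ components $C_1,\dots,C_N$. If $C_i$ has mass $w_i$, then both of its projections have marginal mass $w_i$. The Cauchy–Schwarz inequality on their product gives

$$w_i^2\le w_i^2\int_{C_i}\rho\,d\gamma_N,\qquad\text{so that}\qquad\int_{C_i}\rho\,d\gamma_N\ge1.$$

Choose $z_i\in C_i$ at random, with law proportional to $\rho\,d\gamma_N$, and put $a_i=\rho(z_i)/\eta_N$. Then

$$\mathbb E\sum_i\frac{\delta_{z_i}}{a_i}\le\eta_N\gamma_N.$$

By Lemma 4.2(b), this family satisfies the hypothesis of Lemma 4.3.

*Step 2: the lower bound.* Let $\lambda_N=N^{-1}\mathbb E\sum_i\delta_{z_i}$. We may pass to a subsequence along which $\lambda_N\to\lambda$ and $\eta_N/N^{1+2/d}$ tends to its lower limit $\tau$, assumed finite. For $\ell>0$, define $\sigma_N$ using $R_2$ and $t_N=\ell N^{-1/d}$. The inequality $1\le R_2(a)+1/a$ yields

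$$\lambda_N\le\ell^{-d}\sigma_N+\ell^2\frac{\eta_N}{N^{1+2/d}}\,\gamma_N. \tag{7}$$

Taking total masses gives $1\le C\ell^{-d}+\ell^2\tau$ for all $\ell$. Thus $\tau>0$, and $\gamma_N\to\gamma$ by Lemma 4.2(c).

By (7), the part of $\lambda$ singular to $\gamma$ has mass at most $C\ell^{-d}$. Letting $\ell\to\infty$ shows that $\lambda\ll\gamma$. Lemma 4.3 then gives, $\gamma$-almost everywhere,

$$\frac{d\lambda}{d\gamma}\le\frac{q_2}{\ell^dh}+\tau\ell^2$$

for all rational $\ell>0$, and hence for all $\ell>0$.

Let $n_0$ attain the maximum defining $q_2$. At each point, choose $\ell$ with $\ell^{d+2}\tau h=k_dn_0^{1+2/d}$. The right-hand side becomes

$$\frac{n_0}{\ell^dh}=(\tau/k_d)^{d/(d+2)}\,h^{-2/(d+2)}.$$

Integration gives $1\le(\tau/k_d)^{d/(d+2)}I$, which is $\tau\ge\tau^{\rm w}$.

*Step 3: sharpness.* Fix $\tau>\tau^{\rm w}$. Choose a periodic admissible family such that $k:=mn^{-1-2/d}$ satisfies $kI^{-1-2/d}<\tau$. Apply Lemma 4.4 with $m\ell_j^{-d-2}=\tau h_j$. The second limit in (5) lies between $\tau(1-\varepsilon)^2\mu|_K$ and $\tau\mu$. The first gives

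$$\frac{\#P_N}N\to b:=(\tau/k)^{d/(d+2)}\sum_jh_j^{d/(d+2)}v_j(K_j).$$

The sum is at most $I$ and tends to $I$ as $\varepsilon\to0$. For small $\varepsilon$, we therefore have $1<b\le(\tau/\tau^{\rm w})^{d/(d+2)}$.

Keep the $N$ points with the largest values of $1/a_x$. They carry at least a fraction $1/b-o(1)$ of $\sum_x1/a_x$. Give them weights proportional to $1/a_x$. Then (2) yields $\eta_N^*\le(\tau+o(1))N^{1+2/d}$.

Every limit point of $\mu_N$ is a probability measure bounded by $b(1-\varepsilon)^{-3}\mu$. This factor tends to one as $\varepsilon\to0$ and $\tau\downarrow\tau^{\rm w}$. A diagonal argument, together with Step 2, completes the proof. ∎

**Proof of Corollary 3.1.** The upper bound is Theorem 2.1(a) for the uniform densities.

For the lower bound, consider clouds with $\eta_N^*\le\tau N^{1+2/d}$ along a subsequence. We may assume that their optimal matchings converge to a measure $\gamma$, which is optimal for its marginals $\mu,\nu$ [21, Theorem 5.20]. We first show that these marginals have densities.

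Steps 1 and 2 of Lemma 4.3 do not use the marginals. For the quadratic cost, they hold globally with $\varepsilon=0$. Thus, with $\theta=p_d(\tau/2)^{d/2}$,

$$\gamma(E)\le\theta\,|u_G(E)|\qquad\text{for all compact }E\text{ and all positive definite }G. \tag{8}$$

In particular, the law of $u=(x+y)/2$ under $\gamma$ has a density $b$.

The support of $\gamma$ lies in the subdifferential of a proper lower semicontinuous convex function $\phi$. Hence it lies in the image of $z(u)=(\xi(u),2u-\xi(u))$, where $\xi(u)=(\mathrm{Id}+\partial\phi)^{-1}(2u)$. The map $\xi$ is Lipschitz and is the gradient of a convex function, so it has a symmetric derivative almost everywhere.

Let $u_0$ be a Lebesgue point of $b$ at which this derivative exists, is symmetric, and annihilates a unit vector $e$. Take $G^{1/2}=\mathrm{Id}+(t-1)ee^\top$ with $t>1$. The derivative of $u_G\circ z$ at $u_0$ maps $e$ to $e/t$ and is the identity on $e^\perp$. Applying (8) to $E=z(u_0+rB)$ and letting $r\to0$ gives $b(u_0)\le\theta/t$. As $t$ is arbitrary, $b(u_0)=0$.

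Therefore $\det\nabla\xi\ne0$ almost everywhere on $\{b>0\}$. By the area formula, $\mu=\xi_\#(b\,du)$ has a density $f$. By symmetry, $\nu$ has a density $g$.

Step 1 in the proof of Theorem 2.1 now gives $\sqrt{f(x)g(y)}\le\theta$ $\gamma$-almost everywhere. By (6), $1/\theta\le\sqrt{|\mathcal X|\,|\mathcal Y|}$, which is the required lower bound on $\tau$.

If the clouds attain the limit, the argument applies to every limit point $\gamma$ and every $\tau$ above that limit. Then $f(x)g(y)$ is $\gamma$-almost everywhere constant, and both inequalities in (6) are equalities. The first equality forces $f(x)/g(y)$ to be constant as well. The second forces $f,g>0$ almost everywhere on $\mathcal X,\mathcal Y$. Hence both marginals are uniform. ∎

**Proof of Proposition 3.3.** Let $C$ be the cost matrix. We have $\eta^*=2N/s^2$ by [11, Corollary 3.2]. For $\eta=(1-\varepsilon)\eta^*$, the doubly stochastic matrix $\pi=N\gamma^\eta$ minimizes

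$$\|\pi\|^2+2(1-\varepsilon)\langle C/s^2,\pi\rangle, \tag{9}$$

where we use the Frobenius inner product. The minimizer is symmetric, by uniqueness.

By [11, Theorem 2.5(a)], for small $\varepsilon$ it also minimizes $\langle C/s^2+\mathrm{Id},\cdot\rangle$ over doubly stochastic matrices. It is therefore supported on the diagonal and on pairs at distance $s$. Thus $\pi=\mathrm{Id}-\varepsilon W$, where $W$ belongs to the convex cone $\mathcal W$ generated by the matrices $(e_i-e_j)(e_i-e_j)^\top$ for such pairs.

For these matrices, (9) equals $N+\varepsilon^2(\|W\|^2-2\operatorname{tr}W)$. It is minimized by the projection $W^*$ of $\mathrm{Id}$ onto $\mathcal W$, and $\mathrm{Id}-\varepsilon W^*$ is feasible for small $\varepsilon$. Hence

$$\frac{\mathcal E(\eta)}{\eta^*-\eta}=\frac{s^4}{2N^2}\operatorname{tr}W^*,\qquad\operatorname{tr}W^*=\|W^*\|^2=\max_{W\in\mathcal W\setminus\{0\}}\frac{(\operatorname{tr}W)^2}{\|W\|^2}.$$

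Taking $W$ to be the sum of the generators gives the lower bound. For the upper bound, any $W\in\mathcal W$ has $N$ diagonal entries summing to $\operatorname{tr}W$, and at most $N\bar\kappa$ nonzero off-diagonal entries summing to $-\operatorname{tr}W$. The Cauchy–Schwarz inequality gives

$$\|W\|^2\ge(\operatorname{tr}W)^2\Big(\frac1N+\frac1{N\bar\kappa}\Big),$$

and the claim follows. ∎
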